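# Likelihood ratio testing of Gaussian networks in high dimensions

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how many observations are needed for the classical null distribution of the likelihood ratio statistic to be valid in a Gaussian graphical model on an arbitrary graph. For a model with $d$ parameters the answer is $\kappa/\sqrt d$, where $\kappa$ is an explicit sum of squared 'effective degrees'. Above this threshold the Wilks and Vuong approximations hold without regularity conditions, even with far more parameters than observations, and the two-sample test on a common graph has optimal local power. At every graph and every parameter value, the threshold is necessary for simultaneous validity in all large affine submodels. We also evaluate the worst case of $\kappa$ for every graph, up to logarithmic factors: it is the number of disjoint paths between two nodes, summed over all pairs of nodes. On a square lattice with $p$ nodes, the ordinary two-sample test has threshold $p^{1/2}$ for well-conditioned covariances, but $p^{3/2}$ uniformly over the model.

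*Keywords*: Bartlett correction; Differential network; Gaussian graphical models; Graph connectivity; Non-nested hypotheses; Wilks's theorem

## 1. Introduction

We study the comparison of two Gaussian networks. Independent samples of size $n$ are drawn from centred normal distributions on $\mathbb R^p$ with concentration matrices $\Theta^{(1)}$ and $\Theta^{(2)}$, and the problem is to test

$$H_0:\Theta^{(1)}=\Theta^{(2)}\quad\text{against}\quad H_A:\Theta^{(1)}\ne\Theta^{(2)}.\tag{1}$$

Städler and Mukherjee (2017) select graphs on one half of the data and compare the resulting, generally non-nested, models by a likelihood ratio on the other half. They justify a weighted $\chi^2$ null distribution under regularity conditions and $d^5/n\to0$, where $d$ is the number of fitted parameters. Since $d\ge p$, this covers only $p=o(n^{1/5})$. They leave open a rigorous treatment of random graphs, power and optimality, and the effect of edges missed in screening.

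Behind these points lies a basic question: for a given graph, how large must $n$ be for the likelihood ratio test to have its classical behaviour? Our answer has two parts.

(a) **The threshold at each parameter value.** We introduce a quantity $\kappa$ such that $n\gg\kappa/\sqrt d$ suffices for the Wilks and Vuong approximations (theorem 1). For every graph and concentration matrix, this order is necessary if the approximation is to hold in all large affine submodels (theorem 2). The same condition gives local power, optimality and the effect of missed edges (theorem 4).

(b) **The threshold for each graph.** For well-conditioned covariances, $\kappa$ is governed by the node degrees. Uniformly over the model it is governed by connectivity instead. We identify its supremum for every graph, up to a factor $\log^2p$ (theorem 3).

For the ordinary two-sample test on one graph, this gives the orders in Table 1 (theorem 5).

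**Table 1.** Order of the sample size required by the $\chi^2$-approximation

| Graph | Covariance matrices | Sample size |
|---|---|---|
| Any graph of bounded degree | Bounded condition number | $p^{1/2}$ |
| Square lattice | All matrices in the model | $p^{3/2}$ |
| Complete graph (He *et al.*, 2021) | All | $p^2$ |

General Wilks theorems in growing dimension include those of Portnoy (1988), Fan and Peng (2004) and Spokoiny (2012). Portnoy requires $d^{3/2}/n\to0$ and moment conditions, and all three need fewer parameters than observations. For unrestricted covariance matrices, Bai *et al.* (2009) and Jiang and Yang (2013) obtained corrected limits, and He *et al.* (2021) found the exact boundary for the $\chi^2$-approximation. Those results use explicit maximum likelihood estimates, which are unavailable for non-decomposable graphs. Porteous (1985) and Eriksen (1996) studied small sample corrections for fixed graphs. Departures from Wilks's theorem in logistic regression were analysed by Sur *et al.* (2019) and Chardon *et al.* (2026). We know of no earlier sharp threshold for general graphs.

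## 2. Methodology

### 2.1. Preliminaries

Let $\mathbb S$ be the symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. We write $\|A\|$ for the Frobenius norm, $\|A\|_{\rm op}$ for the operator norm and $\|A\|_4=(\operatorname{tr}A^4)^{1/4}$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

For a graph $G$ on $p$ nodes, $\mathcal L_G\subset\mathbb S$ consists of the matrices whose off-diagonal entries vanish outside the edges. Fix a positive definite $\Theta$ and put $\Sigma=\Theta^{-1}$. A *model through* $\Theta$ is the set of positive definite matrices in $\Theta+\mathcal D$, for a subspace $\mathcal D\subset\mathbb S$. Its *whitened space* is $\mathcal M=\Sigma^{1/2}\mathcal D\Sigma^{1/2}$, and $\Pi$ denotes orthogonal projection onto $\mathcal M$. The graphical model is the case $\mathcal D=\mathcal L_G$ with $\Theta\in\mathcal L_G$. Subspaces of $\mathcal L_G$ give its affine submodels.

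### 2.2. The restricted statistic

Take three models through $\Theta$, indexed by $1$, $2$ and $12$, with dimensions $d_1,d_2,d_{12}$. Let $d$ be the largest of these. If $L_r$ is the log-likelihood of group $r$, the restricted log-likelihood-ratio statistic is

$$\mathrm{LR}=2\Big\{\max_{\Theta+\mathcal D_1}L_1+\max_{\Theta+\mathcal D_2}L_2-\max_{\Theta+\mathcal D_{12}}(L_1+L_2)\Big\}.\tag{2}$$

We set $\mathrm{LR}=\infty$ if a maximum is not attained. The reference distribution is that of

$$R=Q(g_1,g_2)=\|\Pi_1g_1\|^2+\|\Pi_2g_2\|^2-\tfrac12\|\Pi_{12}(g_1+g_2)\|^2,\tag{3}$$

for independent standard Gaussian vectors $g_1,g_2$ in $\mathbb S$.

The form $Q$ is a difference of two orthogonal projections. Its eigenvalues $w_j\in[-1,1]$ are the weights of Vuong (1989) and of Städler and Mukherjee (2017). Write $\Psi_w$ for the distribution function of $R$. We have

$$m:=\sum_jw_j=d_1+d_2-d_{12},\qquad \tau^2:=\sum_jw_j^2=d_1+d_2+d_{12}-\operatorname{tr}\{\Pi_{12}(\Pi_1+\Pi_2)\}.$$

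Since $0\le\operatorname{tr}(\Pi_{12}\Pi_r)\le\min(d_r,d_{12})$, it follows that $d\le\tau^2\le3d$. If the three models coincide then $R\sim\chi^2_d$.

### 2.3. Effective degrees

Let $A_1,\dots,A_d$ be an orthonormal basis of a whitened space $\mathcal M$, and define

$$V=\sum_iA_i^2,\qquad \kappa=\operatorname{tr}V^2=\sum_{i,j}\|A_iA_j\|^2.\tag{4}$$

This $V$ is the variance matrix of matrix concentration theory (Tropp, 2015), and does not depend on the basis. For a graphical model with $\Theta=I$ it is diagonal with entries $1+\deg(v)/2$. We therefore call its eigenvalues *effective degrees*.

Put $t_{ijk}=\operatorname{tr}(A_iA_jA_k)$, $\omega=\sum_{i,j}\operatorname{tr}(A_iA_jA_iA_j)$ and

$$\beta=\tfrac43\sum_{i,j,k}t_{ijk}^2-2\|V-\Pi V\|^2-\omega.\tag{5}$$

This is the classical Bartlett coefficient (Lawley, 1956; McCullagh and Cox, 1986), specialized to the present models.

We shall use the following elementary facts. The trace of $V$ is $d$, and both $V$ and $\kappa$ increase with $\mathcal M$. If all members of $\mathcal M$ have range in one $q$-dimensional space, comparison with all symmetric matrices on that space gives $\|V\|_{\rm op}\le(q+1)/2$. Also

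$$\sum t_{ijk}^2\le\min(\kappa,d^{3/2}),\qquad|\omega|\le\min(\kappa,d),\qquad|\beta|\le3\kappa.\tag{6}$$

The bounds involving $\kappa$ follow from the Bessel and Cauchy–Schwarz inequalities. For the others, $M=\sum_iA_i\otimes A_i$ satisfies $\|M\|^2=d$, $\operatorname{tr}M^3=\sum t_{ijk}^2$ and $\operatorname{tr}(M^2F)=\omega$, where $F$ exchanges the tensor factors.

For a graphical model we write $\kappa(G,\Theta)$. Here $d\ge p$, so

$$d\le d^2/p\le\kappa(G,\Theta)\le(p+1)d/2.\tag{7}$$

## 3. Theory

### 3.1. The null distribution

#### 3.1.1. Main result

Let $\bar\kappa$ be any upper bound for $d,\kappa_1,\kappa_2$ and $\kappa_{12}$, and put

$$\eta=\frac{\bar\kappa}{n\sqrt d}.$$

**Theorem 1.** Suppose that $\Theta^{(1)}=\Theta^{(2)}=\Theta$ and $\eta\le1$.

(i) $\sup_x|\mathbb P(\mathrm{LR}\le x)-\Psi_w(x)|\le C\eta^{1/14}$.

(ii) If $\psi$ and its first three derivatives are bounded by 1, then

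$$\left|\mathbb E\,\psi\Big(\frac{\mathrm{LR}}{\sqrt d}\Big)-\mathbb E\,\psi\Big(\frac{R+(\beta_1+\beta_2-\beta_{12}/2)/n}{\sqrt d}\Big)\right|\le C(\eta^{3/2}+\eta^{1/2}d^{-1/4}).$$

Here $\psi(\infty)$ may be any number in $[-1,1]$.

(iii) Let $\hat w$ be the weights computed with the pooled maximum likelihood estimate in place of $\Theta$. As $\eta\to0$, the $p$-value $1-\Psi_{\hat w}(\mathrm{LR})$ converges in law to the uniform distribution, uniformly over models and parameters.

The proof is in Appendix A. We have not optimized the exponent in part (i). By inequality (7), the condition $p\sqrt d=o(n)$ suffices for all graphs and all covariance matrices in their models.

#### 3.1.2. Random active sets

Suppose that the three graphs are selected on independent data. Assume that they contain the true edges with probability tending to 1, and that their value of $\eta$ tends to 0 in probability. The bounds in theorem 1 have absolute constants and no further hypotheses. They therefore apply conditionally on the selected graphs, and bounded convergence shows that the split test has asymptotically exact level.

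### 3.2. Necessity

When all three models equal $\Theta+\mathcal D$, let $n_\varepsilon(\mathcal D,\Theta)$ be the least $n_0$ with the following property: for every $n\ge n_0$, the null law of LR is within Kolmogorov distance $\varepsilon$ of $\chi^2_{\dim\mathcal D}$. For a graphical model of dimension $d$, define

$$n^{\rm all}_\varepsilon(G,\Theta)=\sup\{n_\varepsilon(\mathcal D,\Theta):\mathcal D\subset\mathcal L_G,\ \dim\mathcal D\ge d/3\}.$$

**Theorem 2.** There are absolute constants $\varepsilon_0,d_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$, every graph with $d\ge d_0$ and every positive definite $\Theta\in\mathcal L_G$,

$$\frac{\kappa(G,\Theta)}{\sqrt d}\le n^{\rm all}_\varepsilon(G,\Theta)\le C_\varepsilon\frac{\kappa(G,\Theta)}{\sqrt d},$$

where $C_\varepsilon$ depends only on $\varepsilon$.

The lower bound uses a consequence of theorem 1.

**Lemma 1.** Suppose that the three models coincide and that $|\beta|\ge c_0\bar\kappa$. Then $n_\varepsilon\ge\bar\kappa/\sqrt d$, provided that $\varepsilon$ is small and $d$ is large in terms of $c_0$ alone.

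*Proof.* Take $\psi(x)=\Phi(x-\sqrt d)$, where $\Phi$ is the standard normal distribution function. The difference between the expectations of $\psi$ under two laws is at most their Kolmogorov distance.

The variable $(R-d)/\sqrt d$ lies in $[-2,2]$ with probability at least $1/2$. The shift $3\beta/(2n\sqrt d)$ has modulus between $c_0\eta$ and 5. By theorem 1, part (ii), the Kolmogorov distance is therefore at least

$$c\,c_0\eta-C(\eta^{3/2}+\eta^{1/2}d^{-1/4}).$$

Let $\eta_0\le1$ be a small multiple of $c_0^2$, and take $n=\lceil\bar\kappa/(\eta_0\sqrt d)\rceil$. Then $\eta\in[\eta_0/2,\eta_0]$, and the display is bounded away from 0 for large $d$. ∎

*Proof of theorem 2.* The upper bound follows from theorem 1, part (i), and monotonicity of $\kappa$.

Let $\mathcal M$ be the whitened space of $G$. Let $B$ be the supremum of $|\beta|$ over its subspaces of dimension at least $d/3$. By lemma 1 it suffices to prove that $B\ge c\kappa$. Write

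$$\beta=\sum_{i,j,k}\big(\tfrac43t_{ijk}^2+2t_{iik}t_{jjk}\big)-2\sum_{i,j}\|A_iA_j\|^2-\omega.$$

Keep each basis element independently with probability $1/2$, and let $\mathcal M'$ be the span of those kept. A triple $(i,j,k)$ survives with probability $(1+\mathbf 1_{i=j}+\mathbf 1_{i=k}+\mathbf 1_{j=k})/8$. The sums with repeated indices are controlled by

$$\sum_{i,k}t_{iik}^2\le\sum_i\|A_i^2\|^2\le d,\qquad\Big|\sum_it_{iii}\langle V,A_i\rangle\Big|\le\sqrt{d\kappa}.$$

With inequalities (6) and (7), this gives

$$\beta(\mathcal M)-8\,\mathbb E\beta(\mathcal M')=2\kappa+O(\sqrt{d\kappa}).$$

The left-hand side is at most $9B+24\kappa\,\mathbb P(\dim\mathcal M'<d/3)$. Hence $9B\ge\kappa-C\sqrt{d\kappa}$ for large $d$, which settles the case $\kappa\ge4C^2d$.

For the other case, note that $I\in\mathcal M$, and let $\mathcal M_0$ be its orthogonal complement in $\mathcal M$. Removing the basis element $I/\sqrt p$ has three effects: $\sum t_{ijk}^2$ falls by $(3d-2)/p$, $\omega$ falls by $(2d-1)/p$, and $\|V-\Pi V\|^2$ rises by $(d-1)^2/p$. Thus

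$$2B\ge\beta(\mathcal M)-\beta(\mathcal M_0)=(2d^2-2d+1/3)/p\ge d\ge\kappa/(4C^2).\qquad∎$$

### 3.3. Characterization of $\kappa$ through the graph

**Proposition 1.** If $\Sigma$ has condition number $\gamma$, then

$$\gamma^{-4}\le\frac{\kappa(G,\Theta)}{\sum_v\{1+\deg(v)/2\}^2}\le\gamma^4.$$

*Proof.* Rescale so that the eigenvalues of $\Sigma$ lie in $[1,\gamma]$. A singular value decomposition of the whitening map gives an orthonormal basis $B_i$ of $\mathcal L_G$ with $A_i=\Sigma^{1/2}B_i\Sigma^{1/2}/s_i$ and $s_i\in[1,\gamma]$. With $V_0=\sum B_i^2$,

$$\gamma^{-2}\,\Sigma^{1/2}V_0\Sigma^{1/2}\preceq V\preceq\gamma\,\Sigma^{1/2}V_0\Sigma^{1/2}.$$

Now take Frobenius norms. ∎

Without a bound on $\gamma$, the relevant quantity is $\kappa^*(G)=\sup_\Theta\kappa(G,\Theta)$, where the supremum is over positive definite $\Theta\in\mathcal L_G$.

Let $N[v]$ consist of $v$ and its neighbours. A set of nodes *separates* $A$ from $B$ if it meets every path from $A$ to $B$, including paths with one node. Let $\operatorname{con}(u,v)$ be the least size of a set separating $N[u]$ from $N[v]$. By Menger's theorem, this is the largest number of disjoint paths between these two sets. Put

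$$K(G)=\sum_{u,v}\operatorname{con}(u,v),\tag{8}$$

summing over all ordered pairs, including $u=v$. Apart from normalization and conventions for equal or adjacent nodes, this is the average connectivity of Beineke *et al.* (2002). It can be computed by maximum flow algorithms.

**Theorem 3.** For every graph,

$$\frac{c\,K(G)}{\log^2(2p)}\le\kappa^*(G)\le3K(G).$$

If $G$ is $k$-connected, $k\ge1$, then also $c\,kp^2\le\kappa^*(G)\le(p+1)d/2$.

The proof is in Appendix B. Theorems 2 and 3 show that $\sup_\Theta n^{\rm all}_\varepsilon(G,\Theta)$ has order $K(G)/\sqrt d$, up to the logarithmic factor, for every large graph. For a connected graph whose connectivity is comparable with its average degree, the order is exactly $p\sqrt d$. This includes every connected graph of bounded average degree.

### 3.4. Power, optimality and missed edges

**Theorem 4.** Let $d\to\infty$ and $\eta\to0$.

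(i) Suppose that group $r$ has covariance $\Sigma^{1/2}(I+D_r)\Sigma^{1/2}$, with $\|D_r\|^2=O(\sqrt d/n)$. These distributions need not belong to any of the three models. Then

$$\frac{\mathrm{LR}-m-\lambda}{\sqrt{2\tau^2}}\xrightarrow{D}\mathcal N(0,1),\qquad\lambda=\frac n2\,Q(D_1,D_2).$$

(ii) Suppose that the three models coincide, and fix $h>0$. Consider the alternatives $\Theta^{1/2}(I\pm\Delta/2)\Theta^{1/2}$, one sign for each group, with $\Delta\in\mathcal M$ and $n\|\Delta\|^2/4=h\sqrt{2d}$. Uniformly over these alternatives, the $\chi^2$-test of nominal level $\alpha$ has limiting power $\Phi\{h-\Phi^{-1}(1-\alpha)\}$. No test of asymptotic level $\alpha$ has larger limiting minimum power, even if $\Theta$ is known.

The proof is in Appendix C. Taking $D_1=D_2=D$ in part (i) describes a true null hypothesis for which screening has missed weak edges. In that case

$$\lambda=\tfrac n2\big(\|\Pi_1D\|^2+\|\Pi_2D\|^2-2\|\Pi_{12}D\|^2\big).$$

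The shift is in the conservative direction exactly when the joint model captures more of $D$ than the two individual models do on average. In this local regime, that is a precise condition for the conservative behaviour reported by Städler and Mukherjee (2017).

## 4. Examples: differential network on sparse graphs

Theorem 2 allows affine submodels. We now show that both phenomena of Section 3.3 occur for the ordinary test, in which all three models equal $\mathcal L_G$.

**Theorem 5.** Fix positive constants $c_0$, $C_0$ and $\gamma\ge1$. The following statements hold for small $\varepsilon$ and large $p$, with implied constants depending only on $c_0,C_0,\gamma$ and $\varepsilon$.

(a) Suppose that all degrees of $G$ are at most $C_0$. Then the supremum of $n_\varepsilon(\mathcal L_G,\Theta)$ over condition numbers at most $\gamma$ is of order $p^{1/2}$.

(b) Suppose that $d\le C_0p$. Suppose also that $G$ contains disjoint connected sets $A$ and $B$, with no edge between them and at least $c_0p$ common neighbours. Then the supremum of $n_\varepsilon(\mathcal L_G,\Theta)$ over the whole model is of order $p^{3/2}$.

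*Proof.* The upper bounds follow from theorem 1, proposition 1 and inequality (7).

For the lower bound in part (a), take $\Theta=I$ and the co-ordinate basis. If $G$ has $e_G$ edges and $t_G$ triangles, then $\sum t_{ijk}^2=p+3e_G/2+3t_G/4$, $\omega=p+e_G/2$ and $\Pi V=V$. Therefore

$$\beta=p/3+3e_G/2+t_G,$$

and lemma 1 applies. The lower bound in part (b) is proved in Appendix D. ∎

Triangle counts play a related role in the normal approximation of masked Wishart matrices (Brennan *et al.*, 2021).

The $L\times L$ lattice satisfies the hypotheses of both parts. Let $A$ consist of the first column, together with the rows congruent to 1 modulo 4 up to column $L-2$. Let $B$ consist of the last column, together with the rows congruent to 3 modulo 4 from column 3 onwards. These interlocking combs have at least $(1/2-o(1))p$ common neighbours. Strong interactions within a comb make it behave like a single node of high degree, and the two resulting hubs bias the statistic by an amount of order $p^2/n$.

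## 5. Discussion

The number of parameters alone is a poor guide to the validity of likelihood ratio tests for networks. With bounded degrees and bounded condition number, $o(n^2)$ parameters can be accommodated. Under strong dependence, the same graph may accommodate only $o(n^{2/3})$.

Two limitations remain. First, we do not know whether the logarithmic factor in theorem 3 is needed. Second, a particular test can be valid below the simultaneous threshold of theorem 2. For example, on a decomposable graph LR is a sum of regression likelihood ratio statistics, each with a fixed conditional law, so its null distribution does not depend on $\Theta$. Theorem 5 gives the threshold of the single test for two broad classes, but we have not found it for every graph. As in the theory of Städler and Mukherjee (2017), we have taken equal group sizes.

## Appendix A: Proof of theorem 1

We use three standard results.

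(a) For polynomials of bounded degree in independent normal variables, all $L^q$-norms with $1\le q<\infty$ are equivalent, with constants free of the dimension (Janson, 1997). We call this *moment equivalence*.

(b) A quadratic polynomial in normal variables with standard deviation $\sigma$ falls in any interval of length $a\sigma$ with probability at most $C\sqrt a$ (Carbery and Wright, 2001).

(c) For a function $f$ of independent variables, $\operatorname{var}f\le\sum_s\mathbb E(f-f_s)^2$ whenever $f_s$ does not depend on the $s$th variable (the Efron–Stein inequality).

### A.1. A deterministic expansion

Multiply the observations by $\Theta^{1/2}$. For a sample $z_1,\dots,z_n$ with second-moment matrix $S$, put $X=\Pi(S-I)$ and $e=\|X\|_4$. Twice the maximized log-likelihood, less twice its value at $\Theta$, equals $n\ell(X)$, where

$$\ell(X)=\sup_{\Delta\in\mathcal M,\ I+\Delta\succ0}\{\log\det(I+\Delta)-\operatorname{tr}\Delta-\langle\Delta,X\rangle\}.\tag{9}$$

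**Lemma 2.** If $e\le1/4$, the supremum is attained at some $\hat\Delta$ with $\|\hat\Delta\|_{\rm op}\le Ce$, and

$$\ell(X)=\tfrac12\|X\|^2-\tfrac13\operatorname{tr}X^3+f(X)+O(e^5),\qquad f(X)=\tfrac12\|\Pi(X^2)\|^2-\tfrac14\operatorname{tr}X^4.$$

*Proof.* Put $F=\Pi(X^2)$ and $H=X^2-F$, so that $\|F\|^2+\|H\|^2=e^4$. Evaluate the objective at $\Delta=-X+F$. Taylor expansion of the logarithm and Hölder's inequality for traces give

$$\ell(X)\ge\tfrac12\|X\|^2-\tfrac13\operatorname{tr}X^3+\tfrac12\|F\|^2-\tfrac14e^4-Ce^5.$$

For the upper bound let $Y=X+H$, so that $\Pi Y=X$ and $\|Y\|_4\le e+e^2$. For any feasible $\Delta$, the objective equals

$$\operatorname{tr}Y-\log\det(I+Y)-\sum_j(\mu_j-1-\log\mu_j),\tag{10}$$

where the $\mu_j>0$ are the eigenvalues of $(I+\Delta)(I+Y)$. The last sum is non-negative and has compact sublevel sets, so the supremum is attained. Expanding the first two terms gives

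$$\ell(X)\le\tfrac12\|X\|^2-\tfrac13\operatorname{tr}X^3-\tfrac12\|H\|^2+\tfrac14e^4+Ce^5.$$

The two bounds agree up to $O(e^5)$. Hence the sum in expression (10) is $O(e^5)$ at $\hat\Delta$, which yields the bound on $\hat\Delta$. ∎

This lemma does not require $\|X\|$ to be small. That is what permits $d\gg n$.

### A.2. Moments

Put $\delta=(\bar\kappa/n^2)^{1/4}$. Since $\bar\kappa\ge d$, we have $\delta\le\eta^{1/2}\le1$.

**Lemma 3.** For standard normal observations, $\mathbb Ee^4\le C\delta^4$ and

$$\mathbb E\Big[\big|n\ell(X)-\tfrac n2\|X\|^2-\beta/n\big|;\ e\le\tfrac14\Big]\le C(\sqrt n\,\delta^2+n\delta^5).$$

*Proof.* The matrix $X$ is the average of $n$ independent copies of $\xi=\Pi(zz^{\rm T}-I)$. The co-ordinates of $\xi$ are centred and uncorrelated, with variance 2. Their third cumulants are $8t_{ijk}$. Their fourth cumulants are $16(q_{ijkl}+q_{ijlk}+q_{ikjl})$, where $q_{ijkl}=\operatorname{tr}(A_iA_jA_kA_l)$. By Bessel's inequality,

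$$\sum q_{ijkl}^2\le\sum\|A_iA_jA_k\|^2\le\|V\|_{\rm op}\,\kappa\le\kappa^{3/2}.$$

Consequently

$$\mathbb E\operatorname{tr}\xi^4\le12\kappa+48\kappa^{3/2}\le Cn^3\delta^6.\tag{11}$$

Expanding the averages, we obtain

$$\begin{aligned}n^2\,\mathbb E\operatorname{tr}X^3&=8\textstyle\sum t_{ijk}^2,\\ n^2\,\mathbb E\operatorname{tr}X^4&=8\kappa+4\omega+O(\bar\kappa^{3/2}/n),\\ n^2\,\mathbb E\|\Pi(X^2)\|^2&=4\|\Pi V\|^2+8\textstyle\sum t_{ijk}^2+O(\bar\kappa^{3/2}/n).\end{aligned}$$

Thus $\mathbb Ee^4\le C\delta^4$, and moment equivalence gives $\mathbb Ee^q\le C_q\delta^q$. Furthermore, $n\{f(X)-\operatorname{tr}X^3/3\}$ has mean $\beta/n+O(n\delta^6)$.

To bound its variance, write $X=X'+\xi/n$, with $X'$ independent of $\xi$. The matrix $X'$ satisfies the same moment bounds as $X$. We have

$$\operatorname{tr}X^3-\operatorname{tr}X'^3=3\langle X'^2,\xi\rangle/n+3\langle X',\xi^2\rangle/n^2+\operatorname{tr}\xi^3/n^3.$$

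The three terms have second moments at most $C\delta^4/n^2$, $C\delta^6/n^2$ and $C\delta^{10}/n$. For the first, condition on $X'$. For the second, condition on $\xi$ and use inequality (11). For the third, use $|\operatorname{tr}\xi^3|\le\|\xi\|\,\|\xi^2\|$, $\mathbb E\|\xi\|^2\le2n^2\delta^4$, inequality (11) and moment equivalence.

Next, $f$ is the diagonal of a four-linear form that is bounded with respect to $\|\cdot\|_4$. With $x=\|\xi\|_4/n$, it follows that

$$f(X)-f(X')=\langle\nabla f(X'),\xi\rangle/n+O(\|X'\|_4^2x^2+x^4),\qquad\|\nabla f(X')\|\le C\|X'\|_4^3.$$

Since $\mathbb Ex^4\le C\delta^6/n$, this difference has second moment at most $C(\delta^6/n^2+\delta^{10}/n)$.

By the Efron–Stein inequality, $n\{f(X)-\operatorname{tr}X^3/3\}$ has variance at most $C(n\delta^4+n^2\delta^{10})$. Lemma 2 and $\mathbb Ee^5\le C\delta^5$ complete the proof. ∎

### A.3. Completion of the proof

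Let $u_s=(z_sz_s^{\rm T}-I)/\sqrt2$, which has mean 0 and identity covariance in $\mathbb S$. Let $\tilde g_r$ be $n^{-1/2}$ times the sum of the $u_s$ in group $r$. Apply lemma 3 to the three maxima in equation (2), the last with sample size $2n$. Outside an event of probability at most $C\eta^2$,

$$\mathrm{LR}=Q(\tilde g_1,\tilde g_2)+(\beta_1+\beta_2-\beta_{12}/2)/n+\text{remainder},$$

and the remainder has $L^1$-norm at most $C\sqrt d\,(\eta^{1/2}d^{-1/4}+\eta^{3/2})$.

Expand $Q(\tilde g_1,\tilde g_2)$ as a double sum over observations. The diagonal part has mean $m$. The Hermite components of $\|\xi\|^2$ of orders 4 and 2 have kernels $\sum A_i\otimes A_i$ and $4V$, so $\operatorname{var}\|\xi\|^2\le24d+32\kappa$. The diagonal part therefore has variance at most $C\bar\kappa/n$, and can be replaced by $m$ within the same error. This is also true if the $u_s$ are standard Gaussian.

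In the off-diagonal part, replace the $u_s$ one at a time by standard Gaussian vectors. This is Lindeberg's method as used by Mossel *et al.* (2010). The sum is affine in each $u_s$, and the term containing $u_s$ has variance at most $4\tau^2/n$. By moment equivalence, its third absolute moment is at most $C(d/n)^{3/2}$. The first two conditional moments are unchanged by the replacement. The total change in the expectation of $\psi$ is thus at most $Cn^{-1/2}\le C\eta^{1/2}d^{-1/4}$. This proves part (ii).

For part (i), approximate indicators of half-lines by smooth functions with transition width $a\le1$. The normalized shift in part (ii) is $O(\eta)$, by inequality (6). The Carbery–Wright inequality bounds the Kolmogorov distance by $C\{\eta^{1/2}a^{-3}+(a+\eta)^{1/2}\}$. Take $a=\eta^{1/7}$.

For part (iii), lemmas 2 and 3 show that the plug-in changes the squared Fisher norm $\operatorname{tr}(D\Sigma D\Sigma)$ by a factor $1+O_P(\delta)$, uniformly in $D$. Consider the difference of the projections onto two spaces $\mathcal U$ and $\mathcal U'$. Its positive eigenvalues are the non-zero min–max values of $\operatorname{dist}(x,\mathcal U')/\|x\|$ over $x\in\mathcal U$, and its negative eigenvalues are obtained by exchanging the spaces. Hence $\hat w_j=w_j\{1+O_P(\delta)\}$, uniformly in $j$.

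Also $\sum\hat w_j=m$. If the two weighted sums are built from the same fresh $\chi^2_1$-variables, their difference has conditional mean 0 and conditional variance $O_P(\delta^2\tau^2)$. By anticoncentration, $\sup_x|\Psi_{\hat w}(x)-\Psi_w(x)|\to0$ in probability. Part (iii) now follows from part (i). ∎

## Appendix B: Proof of theorem 3

### B.1. Upper bound

Suppose that $\mathcal M'\subset\mathcal M$ has codimension $j$, and that all ranges lie in one $q$-dimensional space. Then

$$\kappa(\mathcal M)-\kappa(\mathcal M')=\langle V-V',V+V'\rangle\le j(q+1).\tag{12}$$

For a set $W$ of nodes, let $H_W$ be the span of the corresponding columns of $\Sigma^{1/2}$. Let $\mathcal M_W$ be the whitened space of the matrices in $\mathcal L_G$ that are supported on $W\times W$. We prove by induction on $|W|$ that

$$\kappa(\mathcal M_W)\le3\sum_{u,v\in W}\operatorname{con}(u,v),$$

with connectivity always computed in $G$. The empty set is trivial.

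Choose $u,v\in W$ minimizing $k=\operatorname{con}(u,v)$, and a corresponding separator $Z$ of size $k$. The other nodes split into sets $A$ and $B$, with no edge between them, such that $N[u]\subset A\cup Z$ and $N[v]\subset B\cup Z$.

If $A\cap W$ is empty, then $|N[u]\cap W|\le k$. By inequality (12), deleting $u$ lowers $\kappa$ by at most $k(|W|+1)$. The deletion removes $2|W|-1$ ordered pairs, each of connectivity at least $k$, so the induction step holds. The case where $B\cap W$ is empty is symmetric.

Otherwise let $W_1$ be the smaller of $A\cap W$ and $B\cap W$, and put $W_2=W\setminus W_1$. Let $\mathcal M''$ consist of the members of $\mathcal M_{W_1}$ that annihilate $H_Z$. This imposes at most $k|W_1|$ linear conditions. At most $k|W_1|$ edges join $W_1$ to $W_2$. Thus $\mathcal M''\oplus\mathcal M_{W_2}$ has codimension at most $2k|W_1|$ in $\mathcal M_W$.

Members of $\mathcal M''$ have range in $H_{W_1}\cap H_Z^\perp$. By the global Markov property, this space is orthogonal to $H_{W_2}$. Therefore $\kappa$ is additive over the direct sum, and

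$$\kappa(\mathcal M_W)\le\kappa(\mathcal M_{W_1})+\kappa(\mathcal M_{W_2})+2k|W_1|(|W|+1).$$

The last term is at most $6k|W_1||W_2|$. There are $2|W_1||W_2|$ ordered pairs across the split, each of connectivity at least $k$. This completes the induction.

### B.2. Constructing large effective degrees

**Lemma 4.** Let $\Theta_0\in\mathcal L_G$ be positive semidefinite. Let the $j\ge1$ columns of $U$ be a basis of its kernel, and let $r_v$ be the rank of the rows of $U$ indexed by $N[v]$. Then $\kappa^*(G)\ge(\sum_vr_v)^2/(16j)$.

*Proof.* For each $v$, choose $r_v$ nodes of $N[v]$ with independent rows. Order all nodes at random, and let $F_v$ contain the chosen nodes that do not come after $v$. For some ordering, $\sum|F_v|\ge\sum r_v/2$.

The symmetric elementary matrices at positions $(v,u)$, $u\in F_v$, have independent images under $B\mapsto BU$. Indeed, in a non-trivial combination, take the last $v$ with a non-zero coefficient; row $v$ of the image is then non-zero. So this map has rank $\rho\ge\sum r_v/2$ on $\mathcal L_G$.

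Let $P$ be the projection onto the kernel. Choose $B_1,\dots,B_\rho\in\mathcal L_G$ such that the $B_iP$ are independent and the non-zero matrices among the $PB_iP$ are independent. Put $\Sigma_a=(\Theta_0+aI)^{-1}$. Multiply $\Sigma_a^{1/2}B_i\Sigma_a^{1/2}$ by $a$ if $PB_iP\ne0$, and by $\sqrt a$ otherwise.

As $a\downarrow0$, these matrices have independent limits. Every $A$ in the span of the limits satisfies $(I-P)A(I-P)=0$, and hence $\operatorname{tr}(A^2P)\ge\|A\|^2/2$. Continuity and monotonicity of $V$ give $\liminf\operatorname{tr}(VP)\ge\rho/2$. Finally, $\kappa\ge\{\operatorname{tr}(VP)\}^2/j$. ∎

The next construction adapts the sequential orthogonalization of Lovász *et al.* (1989). We use the following theorem of Sullivant *et al.* (2010): for a generic covariance matrix in an undirected graphical model, the rank of each block $\Sigma_{A,B}$ equals the least size of a set separating $A$ from $B$.

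**Lemma 5.** Let $S$ be a set of $j$ nodes. Suppose that $J$ pairs $(s,v)$ with $s\in S$ satisfy $\operatorname{con}(s,v)\ge3j$. Then $\kappa^*(G)\ge J^2/(16j)$.

*Proof.* Take a generic concentration matrix $\Omega$ on $G-S$, and use the inner product $x^{\rm T}\Omega^{-1}y$. Let $N_v$ be the co-ordinate subspace on $N[v]\setminus S$. For each of the $J$ pairs, the pairing between $N_s$ and $N_v$ has rank at least $2j$.

Enumerate $S$ as $s_1,\dots,s_j$. Successively choose a generic $x_i\in N_{s_i}$ orthogonal to $x_1,\dots,x_{i-1}$. Restricting both sides of a pairing to the orthogonal complement of these earlier vectors lowers its rank by at most $2(i-1)$, so the rank stays positive. For each pair $(s_i,v)$, the restriction of $\Omega^{-1}x_i$ to $N[v]\setminus S$ therefore lies outside the span of the earlier restrictions.

With $X=(x_1,\dots,x_j)$, put

$$\Theta_0=\begin{pmatrix}X^{\rm T}\Omega^{-1}X&X^{\rm T}\\X&\Omega\end{pmatrix},\qquad U=\begin{pmatrix}I\\-\Omega^{-1}X\end{pmatrix}.$$

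The upper left block of $\Theta_0$ is diagonal, so $\Theta_0\in\mathcal L_G$. It is positive semidefinite with kernel basis $U$, and $\sum r_v\ge J$. Apply lemma 4. ∎

Block diagonal matrices show that $\kappa^*$ is superadditive over disjoint induced subgraphs. Let $p_i$ be the sizes of the components of $G$. Applying lemma 4 to their Laplacians, and separately taking $\Theta=I$, gives

$$\sum_ip_i^2\le16\kappa^*(G),\qquad D_G:=\sum_v|N[v]|^2\le4\kappa^*(G).\tag{13}$$

In a $k$-connected graph, all pairs have connectivity at least $k$. The bound $\kappa^*\ge ckp^2$ follows from inequality (13) if $k\le2$, and from lemma 5 with $j=\lfloor k/3\rfloor$ otherwise.

### B.3. Lower bound for a general graph

Let $P_k$ count the ordered pairs with connectivity at least $k$. Choose the power of 2, say $k$, that maximizes $kP_k$. Then $K(G)\le kP_k\log_2(2p)$. It suffices to show that

$$\kappa^*(G)\ge c\,kP_k/\log(2p).\tag{14}$$

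By inequality (13), we may assume that $k\ge16$ and $kP_k\ge10^4D_G$. Call the pairs counted by $P_k$ *strong*. Maximality gives $P_{k/8}\le8P_k$.

Put $h=k/4$. We use an $h$-lean tree decomposition (Thomas, 1990; Carmesin *et al.*, 2014; see also Korhonen, 2025). Such a decomposition exists for every graph, and has the following two properties.

(a) Adjacent bags intersect in fewer than $h$ nodes.

(b) Any two subsets of one bag, of equal size $q\le h$, are joined by $q$ disjoint paths in $G$.

Root the tree. The *top bag* of a node is the bag containing it that is nearest to the root. Call $v$ *anchored* if no set of fewer than $h$ nodes separates $N[v]$ from its top bag. Let $T_t$ be the set of anchored nodes whose top bag is $B_t$.

*Step 1: pairs within $T_t$ have connectivity at least $h/2$.* Otherwise there is a separator $Z$ with $|Z|<h/2$, having $N[u]$ on one side and $N[v]$ on the other, where both sides include $Z$. By property (b), one side, say that of $u$, contains at most $|Z|$ nodes of $B_t$. Those nodes together with $Z$ separate $N[u]$ from $B_t$, which is a contradiction. Hence

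$$\sum_t|T_t|^2\le P_{k/8}\le8P_k.\tag{15}$$

*Step 2: all but $D_G/k$ strong pairs lie within some $T_t$.* By property (a), the two nodes of a strong pair share a bag. Their highest common bag $B_t$ is the top bag of one of them, say $u$.

If it is not the top bag of $v$, then $v$ lies in the intersection of $B_t$ with its parent. Given $u$, this leaves fewer than $h$ choices.

Otherwise, suppose that one of the two nodes, say $u$, is not anchored. Fix a set $Z_u$ of fewer than $h$ nodes separating $N[u]$ from $B_t$. Then $v\in Z_u$, since otherwise $Z_u$ would separate $N[u]$ from $N[v]$. Again there are fewer than $h$ choices.

At most $D_G/k^2$ nodes belong to strong pairs. The number of exceptional ordered pairs is thus at most $4hD_G/k^2=D_G/k$.

*Step 3: selection of bags.* Call $t$ *good* if $|T_t|\ge128k$ and $T_t$ contains at least $|T_t|^2/32$ strong pairs. Anchored nodes have $|N[v]|\ge h$, so sets failing the first condition contain at most $128kD_G/h^2=2048D_G/k$ pairs. By inequality (15), sets failing the second contain at most $P_k/4$ strong pairs. Therefore $\sum_{t\text{ good}}|T_t|^2\ge P_k/2$.

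Grouping sizes dyadically, we find a number $\mu$ and a collection $\mathcal T$ of good bags with

$$\mu\le|T_t|<2\mu\quad(t\in\mathcal T),\qquad|\mathcal T|\,\mu^2\ge cP_k/\log(2p).$$

*Step 4: disjoint subgraphs.* Consider the least subtree containing $\mathcal T$. All its leaves lie in $\mathcal T$, so at least half of the members of $\mathcal T$ have degree at most 2 in it. For each such $t$, cut these at most two edges of the full tree. Let $G_t$ be induced by the nodes all of whose bags lie in the resulting component containing $t$. These subgraphs are disjoint.

Each $G_t$ is a union of components of the graph obtained by deleting at most two bag intersections, that is, fewer than $k/2$ nodes. The deletion destroys at most $k|T_t|\le|T_t|^2/128$ pairs in $T_t$. So at least $|T_t|^2/64$ strong pairs survive, and they have connectivity at least $k/2$ in $G_t$.

Take the $j=k/8$ surviving nodes that belong to the most such pairs. Lemma 5, with $J\ge j|T_t|/64$, gives $\kappa^*(G_t)\ge ck\mu^2$. Summing over $t$ proves inequality (14). ∎

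## Appendix C: Proof of theorem 4

### C.1. Part (i)

Write a whitened observation in group $r$ as $(I+H_r)z$, where $z$ is standard normal and $H_r=(I+D_r)^{1/2}-I$. Put $\rho=\max_r\|D_r\|$. Then $\|H_r\|\le\rho\to0$ and $n\rho^2=O(\sqrt d)$.

Consider any one of the three maxima. Let $D$ be the relevant $D_r$, or their average for the pooled sample. Then

$$X=X_0+\Pi D+X_1.$$

Here $X_0$ is the average of $\xi_s=\Pi(z_sz_s^{\rm T}-I)$, and $X_1$ is the average of $\nu_s=\Pi T_r(z_sz_s^{\rm T}-I)$, with $T_r(A)=H_rA+AH_r+H_rAH_r$. From the definition of $V$,

$$\mathbb E\|\nu_s\|^2=2\sum_i\|T_rA_i\|^2\le18\operatorname{tr}(H_r^2V)\le18\rho^2\sqrt{\bar\kappa}=o(\sqrt d),$$

$$|\mathbb E\langle\xi_s,\nu_s\rangle|=2\Big|\sum_i\langle A_i,T_rA_i\rangle\Big|\le C\rho\sqrt{\bar\kappa}=o(\sqrt d).$$

Thus $n\|X_1\|^2=o_P(\sqrt d)$. The mean of $n\langle X_0,X_1\rangle$ is $o(\sqrt d)$. Separating diagonal and off-diagonal terms and using moment equivalence, its variance is at most $C(1+d/n)\max_s\mathbb E\|\nu_s\|^2=o(d)$. Also $n\langle X_0,\Pi D\rangle=O_P(d^{1/4})$. Therefore

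$$n\|X\|^2=n\|X_0\|^2+n\|\Pi D\|^2+o_P(\sqrt d).$$

Moreover $\|X-X_0\|=O_P(\rho)$ and $n(\delta+\rho)^4=o(\sqrt d)$. The terms of order 4 and higher in lemma 2 are therefore negligible. By Hölder's inequality,

$$n|\operatorname{tr}X^3-\operatorname{tr}X_0^3|=O_P\{n(\delta+\rho)^2\rho\}=o_P(\sqrt d).$$

So LR equals its null version plus $\lambda+o_P(\sqrt d)$. Theorem 1 and the central limit theorem for $R$ prove part (i).

### C.2. Part (ii)

Here $D_1-D_2=-\Delta+O(\|\Delta\|^3)$, so $\lambda\sim h\sqrt{2d}$. Part (i) holds along every sequence of alternatives, which gives the uniform power statement.

For optimality we use the second-moment method; compare Cai and Ma (2013). Draw $\Delta$ uniformly from the stated sphere. Then

$$n\,\mathbb E\operatorname{tr}\Delta^4=n\|\Delta\|^4\frac{2\kappa+\omega}{d(d+2)}\to0.$$

We may therefore condition the prior on an event, of probability tending to 1, on which $n\operatorname{tr}\Delta^4=o(1)$. Let $L$ be the likelihood ratio of the resulting mixture against the null.

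For two draws $\Delta$ and $\Delta'$, Gaussian integration shows that the null expectation of the product of their likelihood ratios is

$$\left[\frac{\det(I-\Delta^2/4)\det(I-\Delta'^2/4)}{\det\{I-(\Delta+\Delta')^2/4\}}\right]^{n/2}=\exp\{n\langle\Delta,\Delta'\rangle/4+o(1)\}.$$

A co-ordinate $U_1$ of a uniform unit vector in $\mathbb R^d$ satisfies $\mathbb E\exp(sU_1)\le\exp\{s^2/(2d)\}$. Hence $\limsup\mathbb E_0L^2\le\exp(h^2)$.

The statistic $T=(\mathrm{LR}-d)/\sqrt{2d}$ converges to $Z\sim\mathcal N(0,1)$ under the null, and to $Z+h$ under the mixture. For bounded continuous $g$, expanding the square gives

$$\limsup\mathbb E_0\{L-g(T)\}^2\le\mathbb E\{\exp(hZ-h^2/2)-g(Z)\}^2.$$

Thus $L$ converges in law to $\exp(hZ-h^2/2)$, and it is uniformly integrable. For any $a>0$, a test $\phi$ has average power at most $a\,\mathbb E_0\phi+\mathbb E_0(L-a)_+$. Taking $a=\exp\{h\Phi^{-1}(1-\alpha)-h^2/2\}$ gives the asserted bound. ∎

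## Appendix D: Lower bound in theorem 5, part (b)

We show that $\|V-\Pi V\|\ge cp$ for some $\Theta$ in the model, where constants may depend on $c_0$ and $C_0$. Equation (5) and inequality (6) then give $\beta\le Cp^{3/2}-cp^2$. Lemma 1, with $\bar\kappa=(p+1)d/2$, finishes the proof. The construction contracts edges by strong interactions, a device familiar from Colin de Verdière (1998).

Choose a common neighbour $o$ of $A$ and $B$ with degree at most $2C_0/c_0$. Choose neighbours $a\in A$ and $b\in B$ of $o$, and spanning trees of $A$ and $B$. For $s>0$, define $\Theta_s\in\mathcal L_G$ by

$$x^{\rm T}\Theta_sx=s^{-2}\sum_{uv\text{ in the trees}}(x_u-x_v)^2+(x_a-x_o)^2+(x_b-x_o)^2+\sum_{v\notin A\cup B}x_v^2.$$

Change co-ordinates to $x_a$, $x_b$, the $x_v$ outside $A\cup B$, and the tree increments divided by $s$. Their covariance $\Gamma$ does not depend on $s$. The variables $x_a$ and $x_b$ have variances 2 and covariance 1. All co-ordinates other than $x_a,x_b,x_o$ are independent standard normal variables, independent of these three.

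Identify matrices with quadratic forms. In the new co-ordinates the inner product is $\operatorname{tr}(M\Gamma M'\Gamma)$. If $M_i$ is an orthonormal basis of the model, then $V$ corresponds to $\tilde V=\sum_iM_i\Gamma M_i$. No form in the model contains the monomial $x_ax_b$. Hence

$$\|V-\Pi V\|\ge c\,|\tilde V_{ab}|.$$

The model at $s$ is obtained from that at $s=1$ by multiplying each increment variable by $s$. Grade forms by their degree in the increments, and choose a basis whose lowest degree parts are independent. As $s\downarrow0$, the model converges to the span of those parts. The limit is an orthogonal sum of components of degrees 0, 1 and 2. We compute their contributions to $\tilde V_{ab}$.

Degree 2 contributes nothing, since its matrices have zero rows $a$ and $b$.

The products $x_ux_v$ in the model that involve $A$, and those that involve $B$, expand into disjoint sets of monomials. So the degree 1 component splits into two orthogonal spaces, one using the increments of $A$ and the other those of $B$. The first has zero row $b$ and the second has zero row $a$. Neither contributes.

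Degree 0 is the graphical model with $A$ and $B$ contracted. Its forms in $x_a,x_b,x_o$ alone contribute $O(1)$, and its forms involving none of these contribute 0. Each other node $v$ supplies the forms $x_v\sum_{u\in J_v}c_ux_u$, where $J_v$ is its set of neighbours in $\{a,b,o\}$. These spaces are mutually orthogonal. The contribution of node $v$ is half the $(a,b)$ entry of $(\Gamma_{J_vJ_v})^{-1}$, padded with zeros. This equals $-1/6$ if $J_v=\{a,b\}$, and 0 otherwise.

By the choice of $o$, at least $c_0p-O(1)$ nodes have $J_v=\{a,b\}$. Thus $|\tilde V_{ab}|\ge c_0p/6-O(1)$ in the limit. Continuity gives the required bound for all sufficiently small $s$. ∎

## References

Bai, Z., Jiang, D., Yao, J.-F. and Zheng, S. (2009) Corrections to LRT on large-dimensional covariance matrix by RMT. *Ann. Statist.*, **37**, 3822–3840.

Beineke, L. W., Oellermann, O. R. and Pippert, R. E. (2002) The average connectivity of a graph. *Discrete Math.*, **252**, 31–45.

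Brennan, M., Bresler, G. and Huang, B. (2021) De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. *Preprint*, arXiv:2103.14011.

Cai, T. T. and Ma, Z. (2013) Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, **19**, 2359–2388.

Carbery, A. and Wright, J. (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, **8**, 233–248.

Carmesin, J., Diestel, R., Hamann, M. and Hundertmark, F. (2014) $k$-blocks: a connectivity invariant for graphs. *SIAM J. Discrete Math.*, **28**, 1876–1891.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026) Beyond modern asymptotics for log-likelihood ratios in logistic regression. *Preprint*, arXiv:2608.02507.

Colin de Verdière, Y. (1998) Multiplicities of eigenvalues and tree-width of graphs. *J. Combin. Theory* B, **74**, 121–146.

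Eriksen, P. S. (1996) Tests in covariance selection models. *Scand. J. Statist.*, **23**, 275–284.

Fan, J. and Peng, H. (2004) Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Statist.*, **32**, 928–961.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021) On the phase transition of Wilks' phenomenon. *Biometrika*, **108**, 741–748.

Janson, S. (1997) *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

Jiang, T. and Yang, F. (2013) Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. *Ann. Statist.*, **41**, 2029–2074.

Korhonen, T. (2025) Linear-time algorithms for $k$-edge-connected components, $k$-lean tree decompositions, and more. In *Proc. 57th ACM Symp. Theory of Computing*.

Lawley, D. N. (1956) A general method for approximating to the distribution of likelihood ratio criteria. *Biometrika*, **43**, 295–303.

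Lovász, L., Saks, M. and Schrijver, A. (1989) Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.*, **114/115**, 439–454.

McCullagh, P. and Cox, D. R. (1986) Invariants and likelihood ratio statistics. *Ann. Statist.*, **14**, 1419–1430.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010) Noise stability of functions with low influences: invariance and optimality. *Ann. Math.*, **171**, 295–341.

Porteous, B. T. (1985) Improved likelihood ratio statistics for covariance selection models. *Biometrika*, **72**, 97–101.

Portnoy, S. (1988) Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, **16**, 356–366.

Spokoiny, V. (2012) Parametric estimation. Finite sample theory. *Ann. Statist.*, **40**, 2877–2909.

Städler, N. and Mukherjee, S. (2017) Two-sample testing in high dimensions. *J. R. Statist. Soc.* B, **79**, 225–246.

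Sullivant, S., Talaska, K. and Draisma, J. (2010) Trek separation for Gaussian graphical models. *Ann. Statist.*, **38**, 1665–1685.

Sur, P., Chen, Y. and Candès, E. J. (2019) The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Relat. Fields*, **175**, 487–558.

Thomas, R. (1990) A Menger-like property of tree-width: the finite case. *J. Combin. Theory* B, **48**, 67–76.

Tropp, J. A. (2015) An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, **8**, 1–230.

Vuong, Q. H. (1989) Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica*, **57**, 307–333.
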